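# A Short Proof of the Greedy and Local Search Guarantee for Diverse Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of choosing $k$ features to maximize the fit of a linear regression plus a non-negative submodular diversity term. Das, Dasgupta, and Kumar bound the approximation factor of a greedy and local search algorithm for this problem in terms of the submodularity ratio. We give a short, self-contained proof of their guarantee, with a better constant. It inspects a single step of each greedy run and then applies one set identity. We also show by examples that two slips in the printed formulation must be corrected for the guarantee to hold.

## 1 Introduction

A good set of regression features should predict the target without being redundant. Das, Dasgupta, and Kumar [2] model this by adding a non-negative submodular regularizer $f$ to the squared multiple correlation $R^2$. The two summands have complementary defects: $R^2$ need not be submodular, and $f$ need not be monotone.

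The main theorem of [2], Theorem 9, concerns an algorithm called GLS that combines two greedy runs with a local search. For $n$ features, search tolerance $\epsilon<n/4$, and submodularity ratio $\gamma$, it gives the approximation factor

$$\frac{\kappa}{2+\kappa(4+4\epsilon/n)}\;\ge\;\frac{\kappa}{7},\qquad\text{where }\kappa=1-e^{-\gamma/2}.\tag{1}$$

Its proof rests on four statements: a greedy bound whose proof is omitted, an imported local search lemma, an extension of that lemma to the regularized objective, and a three-set inequality. These are joined by a case distinction with an optimized threshold.

In this paper we observe that only one step of a greedy run needs to be examined, namely the step that gains the least. The inequality at this step loses the factor $\gamma$ on $R^2$ alone, and it holds even if the gain is negative.

We make three contributions. (i) We derive (1) from the definitions with one short lemma, using no recurrence, threshold, or external theorem. (ii) The same proof gives the larger factor $\gamma/(2+\gamma(5+2\epsilon/n))$ for every $\epsilon>0$. (iii) We correct two slips in the printed formulation. The local search must allow deletions, as in the result of [4] that [2] invokes. Also, $\gamma$ must be taken at the first greedy set, as in the proof in [2], whereas the statement there takes it at the output. Section 5 shows that the theorem is false if either correction is omitted.

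## 2 Related work

The scheme of two greedy runs and one unconstrained maximization is due to Gupta et al. [6], whose analysis is the closest to ours. Feldman et al. [5] and Chen and Kuhnle [1] sharpen that analysis and add up the estimates without a threshold, as we do. These works, however, require a submodular objective. In particular, the averaging argument of [6, Lemma 2.1] bounds the final marginal gain of an element by its earlier ones, which is not possible for $R^2$. Our Lemma 3 adapts that argument by moving it from the end of the run to the step of smallest gain.

Das and Kempe [3] introduced the submodularity ratio and analyzed the greedy algorithm for $R^2$ through a recurrence over all its steps. This is the argument to which [2] refers for its omitted proof. Applied to GLS, it involves a separate ratio for each greedy run, and negative gains need additional care. Neither issue arises in our proof.

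The set identity we use merges two known decompositions. One is that of [6, Lemma 2.2], which goes back to Lee et al. [8]. The other underlies the local search analysis of Feige et al. [4], and our treatment of the local optimum is theirs.

Other algorithms for non-monotone objectives include interlaced greedy for submodular functions [7] and randomized greedy for weakly submodular functions [9]. Their guarantees do not apply to GLS.

## 3 Preliminaries

Let $U$ be a set of $n$ unit feature vectors and let $Z$ be a unit target vector. We write $r(S)=R_Z^2(S)$ for the squared length of the projection of $Z$ onto the span of $S\subseteq U$. This function is non-negative and monotone. For a set function $h$, let $h(x\mid P)=h(P\cup\{x\})-h(P)$.

**Definition 1 (Diverse feature selection [2])** *Given an integer $k\ge1$ and a non-negative submodular function $f$, maximize $g(S)=r(S)+f(S)$ subject to $|S|\le k$. The maximum is denoted by* OPT.

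The regularization constant is absorbed into $f$. Submodularity means that $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$, and we use it in two standard ways. First, since $f\ge0$,

$$f(X\cup Y)\le f(X)+f(Y)\qquad\text{and}\qquad f(X\cap Y)\le f(X)+f(Y).\tag{2}$$

Second, if $P\subseteq W$ or $W\subseteq P$, then

$$f(W)-f(P)\le\sum_{x\in P\triangle W}\bigl(f(P\triangle\{x\})-f(P)\bigr),\tag{3}$$

where $\triangle$ is the symmetric difference. To see this, pass from $P$ to $W$ one element at a time. By submodularity, each increment of $f$ is at most that of the same move made at $P$.

**Definition 2 (Submodularity ratio [3])** *The ratio $\gamma_{S,\ell}$ is the largest $\gamma\in[0,1]$ such that*

$$\gamma\,\bigl(r(W)-r(P)\bigr)\le\sum_{x\in W\setminus P}r(x\mid P)\tag{4}$$

*whenever $P\subseteq S$, $P\subseteq W\subseteq U$, and $|W\setminus P|\le\ell$.*

This is the usual definition with its denominator cleared. As in [3], a ratio written without a function refers to $R^2$.

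## 4 Algorithms

In this section we recall the greedy algorithm and prove our one lemma about it (Lemma 3). We then recall the local search and GLS, and prove the guarantee (Theorem 4). Ties are broken arbitrarily throughout.

Forward Regression on a set $V\subseteq U$, denoted $\mathrm{FR}(V)$, works as follows.

1. $S\leftarrow\emptyset$.
2. While $|S|<k$ and $S\ne V$, add to $S$ an element $x\in V\setminus S$ of largest gain $g(x\mid S)$, even if this gain is negative.
3. Return $S$.

**Lemma 3** *Let $S=\mathrm{FR}(V)$. Every $T\subseteq V$ with $|T|\le k$ satisfies*

$$\gamma_{S,2k}\,r(S\cup T)+f(S\cup T)\le 2g(S).$$

**Proof.** The claim is immediate if $S=V$, so assume $|S|=k$. Let $\delta$ be the smallest of the $k$ gains, and let $P$ be the set held just before a step with this gain. Summing the gains from that step onward gives $g(P)+|S\setminus P|\,\delta\le g(S)$. Summing all $k$ gains and using $g\ge0$ gives $|T\setminus S|\,\delta\le\max(0,k\delta)\le g(S)$.

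By the greedy rule, $g(x\mid P)\le\delta$ for every $x\in V\setminus P$. Adding (3) and (4) for $W=S\cup T$, and using $\gamma_{S,2k}\,r(P)\le r(P)$, we obtain

$$\gamma_{S,2k}\,r(W)+f(W)\;\le\; g(P)+\sum_{x\in W\setminus P}g(x\mid P)\;\le\; g(P)+|S\setminus P|\,\delta+|T\setminus S|\,\delta\;\le\;2g(S).\qquad∎$$

The local search $\mathrm{LS}(V)$ has a parameter $\epsilon>0$. It terminates because every move strictly increases $f$.

1. Let $L\subseteq V$ be a singleton maximizing $f$.
2. While some $x\in V$ has $f(L\triangle\{x\})>(1+\epsilon/n^2)f(L)$, set $L\leftarrow L\triangle\{x\}$.
3. Return whichever of $L$, $V\setminus L$, and $V$ maximizes $g$.

The GLS algorithm combines the two. The sets $A$, $A'$, $B$ below are called $S_1$, $S_1'$, $S_2$ in [2].

1. $A\leftarrow\mathrm{FR}(U)$, $\;A'\leftarrow\mathrm{LS}(A)$, $\;B\leftarrow\mathrm{FR}(U\setminus A)$.
2. Return the set $\tilde S\in\{A,A',B\}$ that maximizes $g$.

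**Theorem 4** *Let $f$ be non-negative and submodular, let $\epsilon>0$, and put $\gamma=\gamma_{A,2k}$ and $\kappa=1-e^{-\gamma/2}$. Then*

$$g(\tilde S)\;\ge\;\frac{\gamma}{2+\gamma(5+2\epsilon/n)}\,\mathrm{OPT}\;\ge\;\frac{\kappa}{2+\kappa(4+4\epsilon/n)}\,\mathrm{OPT}.$$

*If $\epsilon<n/4$, the last factor is at least $\kappa/7$.*

**Proof.** We may assume $\gamma>0$. Let $M=g(\tilde S)$, and let $L\subseteq A$ be the set at which the local search stops. Each of $A$, $B$, $L$, and $A\setminus L$ has $g$-value at most $M$.

Let $O$ be an optimal set and let $I=O\cap A$. Then

$$O=\bigl[(A\cup O)\cap(B\cup(O\setminus A))\bigr]\;\cup\;\bigl[L\cap I\bigr]\;\cup\;\bigl[(L\cup I)\cap(A\setminus L)\bigr],\tag{5}$$

because the three brackets are the parts of $O$ lying in $U\setminus A$, in $L$, and in $A\setminus L$. Apply (2) to this identity and add $r(O)\le r(A\cup O)$. This gives

$$\mathrm{OPT}\le g(A\cup O)+f(B\cup(O\setminus A))+f(L\cap I)+f(L\cup I)+f(A\setminus L).\tag{6}$$

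By Lemma 3 for $A$, and since $\gamma\le1$, the first term is at most $2M/\gamma$. By Lemma 3 for $B$, with its non-negative $r$-term dropped, the second is at most $2M$. No single move within $A$ raises $f(L)$ by more than $\epsilon M/n^2$, so by (3) the third and fourth are each at most $(1+\epsilon/n)M$. The fifth is at most $M$. Hence

$$\mathrm{OPT}\le(2/\gamma+5+2\epsilon/n)\,M,$$

which is the first inequality. The second holds because $\kappa\le\gamma/2$, and so $2/\kappa\ge4/\gamma\ge2/\gamma+2$. Finally, $\epsilon<n/4$ implies $2+\kappa(4+4\epsilon/n)\le7$. ∎

This completes the proof of the guarantee. We add two remarks on its scope.

**Non-negativity.** The proof uses $f\ge0$ only on subsets of $A\cup B\cup O$. Non-negativity on sets of size at most $3k$ therefore suffices, and this is the form that [2] needs for its spectral regularizers.

**The ratio of $g$.** The factor (1) also holds if $\gamma\in(0,1]$ is read as the submodularity ratio of $g$ at $A$, with parameter $2k$. We need (4) for $g$ only on pairs with $g(W)>g(P)$, and only the first term of (6) is affected. That term is at most $M$ if $A=U$. Otherwise, take $W=A\cup O$ and take $P\subseteq A$ as in Lemma 3.

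If $g(W)>g(P)$, the proof of the lemma gives $\gamma g(W)\le2M$. If not, then $g(W)\le r(A)+f(P)\le(4+2\epsilon/n)M$, where we bound $f(P)$ using the last two brackets of (5) with $P$ in place of $I$. Since $2/\kappa\ge2/\gamma+2$ and $2/\kappa\ge2/(1-e^{-1/2})>5$, in every case (6) yields $\mathrm{OPT}\le(2/\kappa+4+4\epsilon/n)M$.

## 5 Necessity of the two corrections

In this section we justify the two corrections from Section 1. Each example has $n=2k$ linearly independent features, works for every $0<\epsilon<n/4$, and remains a counterexample when the other correction is made. Neither is needed for Theorem 4.

### 5.1 Deletions in the local search

The pseudocode in [2] lists only insertions.

**Proposition 5** *If* LS *makes only insertions, then for every $k\ge2$ there is an instance with all ratios $\gamma_{S,\ell}$ equal to $1$ and $g(\tilde S)\le\frac{4}{k-1}\mathrm{OPT}$.*

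**Proof.** Take $2k$ orthonormal features and let $Z$ be one of them, $a$. Then $r$ is additive, so all ratios equal $1$. Fix a set $T$ of $k-1$ other features and define

$$f(S)=\begin{cases}|S\cap T|&\text{if }a\notin S,\\ 2+|S\cap T|/k&\text{if }a\in S.\end{cases}$$

The marginal gains of $f$ are non-increasing in $S$, so $f$ is submodular.

The first greedy run takes $a$ and then all of $T$. Thus $g(A)<4$ and $g(B)=0$. The local search starts at $\{a\}$ and inserts all of $T$, because each insertion gains $1/k$ while the required gain is below $3\epsilon/n^2<3/(8k)$. Hence $L=A$ and $g(\tilde S)<4$, whereas $g(T)=k-1$. ∎

### 5.2 The set at which the ratio is taken

Theorem 9 of [2] is stated with $\gamma_{\tilde S,2k}$, although its proof defines $\kappa$ using $\gamma_{A,2k}$.

**Proposition 6** *For every $k\ge3$ there is an instance with $\gamma_{\tilde S,2k}\ge1/2$ and $g(\tilde S)\le\frac{4}{k-2}\mathrm{OPT}$.*

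**Proof.** Let $e_0,\dots,e_k,u_1,\dots,u_{k-1}$ be orthonormal. For a small $\eta>0$, put $v=(u_1+\eta e_0)/\sqrt{1+\eta^2}$. Take $Z=k^{-1/2}(e_1+\dots+e_k)$ and $U=F\cup D$, where

$$F=\{(e_0+e_i)/\sqrt2:1\le i\le k\},\qquad D=\{u_1,\dots,u_{k-1},v\}.$$

For $S\subseteq U$, let $j=|S\cap F|$, let $d=|S\cap D|$, and let $t\in[0,1]$ be the squared distance from $e_0$ to the span of $S\cap D$. The target is orthogonal to that span. After the span is projected out, the $j$ vectors $e_0+e_i$ have Gram matrix $\mathrm{Id}+t\mathbf 1\mathbf 1^T$, and each has inner product $k^{-1/2}$ with $Z$. Therefore

$$r(S)=\frac{j}{k(1+tj)}.$$

Define

$$f(S)=\frac4k\Bigl[1-(1-1/k)^j\,(1-d/k)\Bigr].$$

The marginal gain of $f$ is $\frac4{k^2}(1-1/k)^j(1-d/k)$ for a feature in $F$ and $\frac4{k^2}(1-1/k)^j$ for a feature in $D$. So $f$ is non-negative, monotone, and submodular.

At any $S\subsetneq F$, all remaining features have the same $f$-gain. The $r$-gain of a feature in $F$ is $1/(k(j+1)(j+2))$, while that of a feature in $D$ tends to $0$ with $\eta$. For small enough $\eta$ we thus have $A=F$ and $B=D$. Since $g$ is monotone and $(1-1/k)^k\ge1/4$,

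$$g(A')\le g(A)\le\frac1{k+1}+\frac3k<\frac4k=g(D).$$

Hence $\tilde S=D$. On the other hand, $u_1$, $v$, and any $k-2$ features of $F$ form a feasible set with $t=0$, so $\mathrm{OPT}\ge(k-2)/k$.

Finally, if $P\subseteq D$, then $r(P)=0$ and $r(x\mid P)\ge1/(2k)$ for all $x\in F$. Every $W$ satisfies $r(W)\le|W\cap F|/k$, so $\gamma_{D,2k}\ge1/2$. ∎

## 6 Conclusions

We derived the GLS guarantee, with an improved constant, from the step of smallest gain in each greedy run and one set identity. The submodularity ratio affects only one of the five resulting terms. We leave open the exact worst-case factor of GLS as a function of $\gamma$.
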